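\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ln}{\mathscr{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ps}{\mathbb{P}^\star}
\newcommand{\Es}{\mathbb{E}^\star}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Twisted Particle Filters with Limited Look-ahead and the Exchange Rate Between Particles and Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A twisted particle filter can return the exact likelihood of a state-space model if its twisting functions use all future observations. Practical versions look only $l$ observations ahead. We solve the design problem under this constraint. The loss is the mean log-error of the likelihood estimate in particle MCMC, averaged over the data. For every model, number of particles $n$ and unbiased resampling scheme, twisting one particle by the fixed-lag likelihood is exactly optimal among all changes of measure on the particle system. The minimal loss is a directed information from the particles to the data. For multinomial resampling and bounded look-ahead likelihood ratios, we determine it up to constants at all $n$, $l$ and horizons $t$: the filter performs like a single particle that sees a geometric number of additional observations, with mean $n-1$. Under strong mixing we also obtain the exact order of the smallest variance growth. Finally, for nonlinear Gaussian models with possibly unstable dynamics, we bound the loss of twisting by linearization by $t\delta^2/n$, up to logarithms and an exponentially small term, where $\delta$ measures nonlinearity and truncation.
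\end{abstract}

\begin{IEEEkeywords}
Twisted particle filter, look-ahead, particle MCMC, directed information, Gaussian state-space model.
\end{IEEEkeywords}

\section{Introduction}

Particle Markov chain Monte Carlo (PMCMC) \cite{adh} needs an unbiased likelihood estimate at every iteration, and the noise in that estimate governs its efficiency. Whiteley and Lee \cite{wl} proposed reducing the noise by importance sampling on the whole particle system. Their twisted filter alters the law of one particle per time step. Ala-Luhtala, Whiteley, Heine and Pich\'e \cite{src} extended it to general resampling schemes and to twisting functions that depend on the particle history. They proved that twisting by $p(y_{k:t}\mid x_k)$ gives zero variance.

That choice is as hard to compute as the likelihood. The algorithms of \cite{src} therefore truncate it to $p(y_{k:k+l}\mid x_k)$ and then linearize the model. Three questions follow. Is truncation the right way to use $l$ future observations, or could another change of measure, perhaps acting on many particles, do better? How do particles and look-ahead trade against each other? Does the linearized algorithm provably work on tracking models, whose states are unbounded and not ergodic?

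The closest earlier result is \cite[Proposition 5]{wl}. Under strong mixing, it bounds the variance growth rate by a constant times the uniform error of the twisting function, divided by $n-1$. It gives no matching lower bound. The optimality theorems of \cite{wl,src,pj} all require unlimited look-ahead. Lin, Chen and Liu \cite{lcl} compare the weight variances of several look-ahead schemes, and Ning \cite{ning} gives a criterion for a small twist to reduce variance. A separate literature twists the intermediate targets of the filter \cite{gjl,hbdd,sixo,zhao}. In that setting, Golowich et al.\ \cite{gol} bound the sampling error and prove a lower bound for methods without look-ahead. We know of no earlier identification of the optimal change of measure, or of its error, at finite look-ahead.

This paper answers the three questions.

\subsubsection{Algorithms}
Theorem \ref{th:opt} shows that the fixed-lag twisted filter is exactly optimal among all changes of measure with the same look-ahead. It holds for every $n$ and every unbiased resampling scheme, including systematic resampling. It needs no mixing, stationarity or moment condition. For misspecified data the optimum is still a twisted filter in the sense of \cite{src}.

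\subsubsection{Theory}
Theorem \ref{th:info} expresses the minimal loss $\J_{n,l}$ as the information that the particles carry about observations beyond the look-ahead window. Theorem \ref{th:exchange} then gives the exchange law
\[
\J_{n,l}\asymp \mathsf{E}\,\J_{1,\,l+G_n},\qquad G_n\text{ geometric with mean }n-1,
\]
for multinomial resampling and bounded look-ahead likelihood ratios. The constants do not depend on $n$, $l$, the horizon or the rate at which the model forgets. Corollary \ref{cor:var} gives matching upper and lower bounds for the variance criterion of \cite{wl}.

\subsubsection{Approximation techniques}
Theorem \ref{th:gauss} bounds the loss of an implementable, linearized twisted filter for nonlinear Gaussian models. Its assumptions concern the model functions and the linearization points. Stability of the nonlinear filter is not assumed.

\subsubsection{Applications}
We show that twisted systematic resampling can beat twisted multinomial resampling by an unbounded factor. We also obtain an exact finite-$n$ objective for fitting twisting functions, and address the questions in \cite{src} about sampling the states.

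The proofs average the extended target of PMCMC over the data. Under the resulting law the particle filter is an exact Bayesian filter, in which the particles act as side information. The extended target is from \cite{adh}. Simulated data were used to assess likelihood estimators in \cite{gga}, and model-generated data were used to avoid strong mixing in \cite{ldm}.

Sections \ref{sec:prob} and \ref{sec:pmcmc} set up the problem. Section \ref{sec:twist} contains the general results, Section \ref{sec:gauss} treats Gaussian models, and Section \ref{sec:app} gives applications. Section \ref{sec:conc} concludes, and the proofs are in the appendices.

\section{Problem formulation}\label{sec:prob}

The states $X=X_{0:t}$ and observations $Y=Y_{0:t}$ take values in standard Borel spaces and have joint density
\[
p(x_{0:t},y_{0:t})=\prod_{k=0}^t f_k(x_k\mid x_{k-1})\,g_k(y_k\mid x_k).
\]
Here $f_0$ is the initial density, and each function $g_k(y\mid\cdot)$ is positive and bounded. The model may depend on a parameter $\theta$, which we usually suppress. The aim is to estimate $p(y_{0:t})$.

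A look-ahead index $k+l$ that exceeds $t$ is read as $t$. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, with natural logarithms. The model enters our main bounds through
\begin{equation}\label{eq:D}
D(l)=\sum_{0\le k<t-l} I(X_k;Y_{k+l+1}\mid Y_{0:k+l}).
\end{equation}
This measures how much the states help to predict observations $l+1$ steps later.

\section{Particle MCMC}\label{sec:pmcmc}

\subsection{Particle filtering and resampling}

We use the framework of \cite{src}. The proposal $q_k(x_k\mid x_{0:k-1})$ may depend on $y_{0:k}$ and has the same null sets as $f_k(\cdot\mid x_{k-1})$. Put $w_k=f_kg_k/q_k$.

Particle $\xi_k^i$ has ancestral line $\Ln_k^i$, weight $W_k^i=w_k(\Ln_k^i)$ and normalized weight $\overline W{}_k^i$. At step $k\ge1$ the filter draws a vector $U_{k-1}$ of independent uniforms and computes ancestors $A_{k-1}=r(U_{k-1},W_{k-1})$. It then draws the $\xi_k^i$ independently from $q_k(\cdot\mid\Ln_{k-1}^{A_{k-1}^i})$.

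Write $\zeta_0=\xi_0$, $\zeta_k=(U_{k-1},\xi_k)$ and $\F_k=\zeta_{0:k}$. Let $\M_k$ be the law of $\zeta_k$ given $\F_{k-1}$; it depends on $y_{0:k}$. The following assumption is in force throughout.

\begin{assumption}\label{as:res}
Resampling is unbiased: the expected number of $i$ with $r^i(U,W)=j$ is $nW^j/\sum_iW^i$.
\end{assumption}

For a function $\psi$ of $x_{0:k}$, define
\[
\av{\psi}_k=\frac1n\sum_{i=1}^n\psi(\Ln_k^i),\qquad
\eta_k(\psi)=\sum_{j=1}^n\overline W{}_{k-1}^j\int\psi(\Ln_{k-1}^j,x)\,q_k(dx\mid\Ln_{k-1}^j),
\]
with $\eta_0=q_0$. Assumption \ref{as:res} gives
\begin{equation}\label{eq:unb}
\int\av{\psi}_k\,d\M_k=\eta_k(\psi).
\end{equation}
With multinomial resampling, the lines $\Ln_k^i$ are independent draws from $\eta_k$ under $\M_k$. The standard likelihood estimate is $Z_t$, where $Z_k=\prod_{j\le k}\av{w_j}_j$.

\subsection{Samplers with limited look-ahead}

A \emph{sampler with look-ahead $l$} draws $\zeta_k$ from $\gamma_k\,d\M_k$. Here $\gamma_k$ is any strictly positive probability density, allowed to depend on $\F_{k-1}$ and $y_{0:k+l}$. The sampler reports the unbiased estimate
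\[
\widetilde Z_t=Z_t\Big/\prod_{k=0}^t\gamma_k .
\]
It may change the joint law of all particles and resampling variables in any way. The standard filter has $\gamma_k=1$. The \emph{twisted particle filter} with positive twisting functions $\psi_k$ has
\begin{equation}\label{eq:tw}
\gamma_k=\av{\psi_k}_k/\eta_k(\psi_k),
\end{equation}
and \cite[Section IV]{src} explains how to simulate it.

Let $\Lambda=\widetilde Z_t/p(Y_{0:t})$. Let $\widetilde{\mathbb P}$ be the law under which $Y$ comes from the model and the particles come from the sampler. We define the \emph{loss} and the \emph{variance growth} by
\[
\J(\gamma)=\Et[\Lambda\log\Lambda],\qquad \mathcal V(\gamma)=\Et\log\Et[\Lambda^2\mid Y].
\]
The second is the finite-horizon, data-averaged form of the criterion in \cite{wl}. If $\log\Lambda$ is normal, as is commonly assumed when tuning PMCMC \cite{pitt}, then $2\J=\Var(\log\widetilde Z_t-\log p(Y_{0:t}))$. In general the loss has the following meaning. The proof is in Appendix \ref{ap:pmmh}.

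\begin{proposition}\label{pr:pmmh}
We have $\Et|\Lambda-1|\le\sqrt{2\J}$ and $\J\le\mathcal V$.

Suppose also that $\theta$ has a prior, that $Y$ is drawn from the prior predictive law, and that $\overline\J$ is the prior mean of $\J$. In a stationary particle marginal Metropolis--Hastings (PMMH) chain, the current value of $\log\Lambda$ has mean $\overline\J$. The mean acceptance probability is at least that of the exact Metropolis--Hastings chain minus $(2\overline\J)^{1/2}$.
\end{proposition}

\section{Twisted particle filters with limited look-ahead}\label{sec:twist}

For $k\le m\le t$ put
\[
\psi_k^m(x_{0:k})=\frac{f_k(x_k\mid x_{k-1})\,p(y_{k:m}\mid x_k)}{q_k(x_k\mid x_{0:k-1})},\qquad
\bar\psi_k^m=\frac{\psi_k^m}{\eta_k(\psi_k^m)},\qquad \gamma_k^m=\av{\bar\psi_k^m}_k .
\]
The \emph{fixed-lag filter} uses $\psi_k=\psi_k^{k+l}$. It is the algorithm that the linearizations in \cite{src} approximate. We write $\Lambda_l$, $\Et_l$ and $\J_{n,l}$ for its relative estimate, expectation and loss.

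We compare all samplers under one law for $(Y,\F_t,X)$:
\begin{equation}\label{eq:star}
\Ps(dy,d\zeta_{0:t},dx)=dy\,\Big(\prod_{k=0}^t\M_k(d\zeta_k)\Big)\,Z_t\sum_{i=1}^n\overline W{}_t^i\,\delta_{\Ln_t^i}(dx).
\end{equation}
For the bootstrap filter ($q_k=f_k$), this law arises by running the filter and generating each $Y_k$ from a uniformly chosen current particle. Mutual informations that involve particles are computed under $\Ps$.

\begin{lemma}\label{le:star}
$\Ps$ is a probability law with the following properties.
\begin{enumerate}
\item[(a)] $(X,Y)$ follows the model.
\item[(b)] $\F_k$ is independent of $(X_{k+1:t},Y_{k+1:t})$ given $(X_{0:k},Y_{0:k})$.
\item[(c)] Let $m\ge k$. Given $(\F_{k-1},Y_{0:m})$, the path $X_{0:k}$ has law $\bar\psi_k^m\,d\eta_k$ and $\zeta_k$ has law $\gamma_k^m\,d\M_k$. Given $(\F_k,Y_{0:m})$, the law of $X_{0:k}$ is proportional to $\sum_i\psi_k^m(\Ln_k^i)\delta_{\Ln_k^i}$.
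\item[(d)] For every sampler, $\Lambda=\prod_k\gamma_k^t/\gamma_k=d\Ps/d\widetilde{\mathbb P}$ on $(Y,\F_t)$. Hence
\begin{equation}\label{eq:sum}
\J(\gamma)=\sum_{k=0}^t\Es\log(\gamma_k^t/\gamma_k).
\end{equation}
\end{enumerate}
\end{lemma}

Our first main result identifies the optimal sampler. For $l=t$ it recovers the zero-variance filter of \cite[Theorem 2]{src}. The lemma and the theorem are proved in Appendix \ref{ap:opt}.

\begin{theorem}\label{th:opt}
Fix $n$, $l$, $t$, the proposals and the resampling scheme. Let $\gamma$ be any sampler with look-ahead $l$.
\begin{enumerate}
\item[(i)] The fixed-lag filter is optimal. More precisely,
\begin{equation}\label{eq:pyth}
\J(\gamma)=\J_{n,l}+\sum_{k=0}^t\Es\log(\gamma_k^{k+l}/\gamma_k).
\end{equation}
The $k$th term is nonnegative, and vanishes only if $\gamma_k=\gamma_k^{k+l}$ almost surely.
\item[(ii)] We have $\Es[\Lambda_l/\Lambda]=1$. Consequently, for all $s>0$,
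\[
\Ps(\log\Lambda_l\ge\log\Lambda+s)\le e^{-s},\qquad
\Et_l\sqrt{\Lambda_l}\ \ge\ \big(\Et\sqrt\Lambda\big)^2 .
\]
\item[(iii)] Give $Y$ an arbitrary law, keeping the conditional laws given $Y$ in $\widetilde{\mathbb P}$ and $\Ps$. Then (i) and (ii) hold with the fixed-lag filter replaced by the twisted filter with
\begin{equation}\label{eq:mis}
\psi_k(x_{0:k})=\Es[\bar\psi_k^t(x_{0:k})\mid\F_{k-1},Y_{0:k+l}].
\end{equation}
\end{enumerate}
\end{theorem}

By (i), $\J_{n,l}$ is nonincreasing in $l$ and never exceeds the loss of the standard filter. Part (ii) compares samplers without reference to the loss. For example, along any sequence of problems in which some sampler with look-ahead $l$ achieves $\Lambda\to1$ in probability, the fixed-lag filter does too. By (iii), twisting more than one particle cannot improve on the best twisted filter, whatever generates the data. Note that \eqref{eq:mis} uses the dependence on $\F_{k-1}$ that was introduced in \cite{src}.

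\begin{remark}
Parts (i) and (ii) parallel the growth optimality and competitive optimality of logarithmic investment \cite{bc}. Lemma \ref{le:star}(c) is what makes those arguments available for particle systems.
\end{remark}

\subsection{The minimal loss}

The next theorem also needs no condition on the model. The proof is in Appendix \ref{ap:info}.

\begin{theorem}\label{th:info}
For every unbiased resampling scheme,
\begin{equation}\label{eq:info}
\J_{n,l}=\sum_{k<t-l}I(\zeta_k;Y_{k+l+1:t}\mid\F_{k-1},Y_{0:k+l})
=\sum_{k<t-l}I(\F_k;Y_{k+l+1}\mid Y_{0:k+l}),
\end{equation}
and
\begin{equation}\label{eq:up}
\J_{n,l}\le\J_{1,l}=D(l)\le\frac1{l+1}\sum_{k<t}I(X_k;Y_{k+1:t}\mid Y_{0:k}).
\end{equation}
With multinomial resampling, for every integer $m\ge0$,
\begin{equation}\label{eq:low}
\J_{n,l}\ge D(l+m)-t\,(1+\log n+m/n)\,e^{-m/n}.
\end{equation}
\end{theorem}

The last sum in \eqref{eq:info} is a delayed directed information in the sense of Massey \cite{massey}. The averaging that gives $1/(l+1)$ in \eqref{eq:up} is familiar from prediction with short memory \cite{sharan}. The bound \eqref{eq:low} rests on coalescence of ancestral lines, as in \cite{jmr}. It shows that, in every model, one particle with $O(n\log(nt))$ additional observations matches $n$ particles up to an additive error $1/t$.

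\subsection{Exchanging particles for observations}

Under a condition of the type used in \cite{cdg,alv}, the exchange rate can be found in both directions.

\begin{assumption}\label{as:B}
There is $B<\infty$ such that $\sup\psi_k^m\le B\inf\psi_k^m$ for all $k\le m\le t$ and all data.
\end{assumption}

For instance, suppose $f_k(\cdot\mid x)\le\beta f_k(\cdot\mid x')$ for all $x,x'$. Then the proposal $p(x_k\mid x_{k-1},y_k)$ satisfies the assumption with $B=\beta^2$, for any $g_k$. The assumption also allows arbitrarily long memory with $B$ fixed; see Section \ref{sec:sys}.

Our second main result is proved in Appendix \ref{ap:exchange}.

\begin{theorem}\label{th:exchange}
Let Assumption \ref{as:B} hold and let resampling be multinomial. Put
\[
\overline D_n(l)=\frac1n\sum_{s\ge0}\Big(1-\frac1n\Big)^sD(l+s)=\mathsf E\,\J_{1,\,l+G_n}.
\]
Then for all $n$, $l$ and $t$,
\[
B^{-4}\,\overline D_n(l)\ \le\ \J_{n,l}\ \le\ B^4\,\overline D_n(l).
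\]
By Theorem \ref{th:opt}, the lower bound holds for every sampler with look-ahead $l$.
\end{theorem}

If $D(l)\asymp t\lambda^l$ over the relevant lags, with $\lambda<1$, the minimal loss has order $t\lambda^l/n$. The gains from particles and look-ahead then multiply. If instead $D(l)\asymp t(1+l)^{-\alpha}$ with $\alpha>1$, the order is $t(1+l)^{1-\alpha}/(n+l)$. Particles then give no gain in order until their number exceeds the look-ahead.

Under the mixing conditions of \cite{wl}, we also obtain the exact order of the variance criterion.

\begin{corollary}\label{cor:var}
Let $q_k=f_k$, and suppose $f_k(\cdot\mid x)\le\beta f_k(\cdot\mid x')$ and $g_k(\cdot\mid x)\le\beta g_k(\cdot\mid x')$ for all $k,x,x'$. There is $C=C(\beta)$ such that, for all $n,l,t$:
\begin{enumerate}
\item[(i)] the fixed-lag filter with multinomial resampling has $\mathcal V\le C\,D(l)/n$;
\item[(ii)] every sampler with look-ahead $l$, with any unbiased resampling scheme, has $\mathcal V\ge D(l)/(Cn)$.
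\end{enumerate}
\end{corollary}

The proof shows that $D(l)$ is quadratic in the truncation error of the twisting function, whereas the bound in \cite[Proposition 5]{wl} is linear in it.

\section{Twisted particle filters for Gaussian state-space models}\label{sec:gauss}

For tracking models, Assumption \ref{as:B} fails and $\psi_k^{k+l}$ must be approximated. We first give a bound that holds for any model and any twisting function. Put
\[
\Delta_k=\log\frac{\psi_k(X_{0:k})}{\psi_k^t(X_{0:k})},\qquad
\chi_k=\Es\min\{1,\bar\psi_k^t(X_{0:k})/n\}.
\]
We may multiply $\psi_k$ by any positive function of the data, since this leaves \eqref{eq:tw} unchanged. The proof of the following is in Appendix \ref{ap:approx}.

\begin{proposition}\label{pr:approx}
There is an absolute constant $C$ such that, with multinomial resampling and any $0<b\le1$,
\[
\Es\log(\gamma_k^t/\gamma_k)\le Cb^2\chi_k+e^2\,\Es(-\Delta_k-b)_++\Es\log(1+eT),
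\]
where $T=\Es[e^{\Delta_k}\mathbf 1\{\Delta_k>b\}\mid Y]$. For any unbiased resampling scheme the same holds with $\chi_k$ replaced by $1$.
\end{proposition}

\subsection{Twisting function using linearization}

Let $X_0\sim\mathcal N(\nu_0,\mathbf P_0)$ in $\mathbb R^{d}$, and let
\[
X_{k+1}=c_k(X_k)+\omega_k,\qquad Y_k=h_k(X_k)+\upsilon_k .
\]
The noises $\omega_k\sim\mathcal N(0,\mathbf Q)$ and $\upsilon_k\sim\mathcal N(0,\mathbf R)$ are independent, and all three covariances are positive definite. We take $q_k=f_k$.

Replace each $c_j$ and $h_j$ by its first-order Taylor expansion about a point $\hat x_j$. Let $\phi_{k,l}(x_k)$ be the likelihood of $y_{k:k+l}$ given $x_k$ in the resulting linear model. This function has the exponential-quadratic form used in \cite[Section V]{src}. It is shared by all particles, so the filter with $\psi_k=\phi_{k,l}$ costs $O(t(n+l))$.

\begin{assumption}\label{as:G}
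There are $K<\infty$, $\varrho<1$ and $\varepsilon\ge0$ such that the following hold for all $k$.
\begin{enumerate}
\item[(a)] The maps $c_k$ and $h_k$ have continuous Jacobians of norm at most $K$, and
\[
\|\nabla c_k(x)-\nabla c_k(x')\|+\|\nabla h_k(x)-\nabla h_k(x')\|\le\varepsilon(1+|x-x'|).
\]
\item[(b)] There is a contracting observer, that is, a map $o_k$ with $o_k(x,h_k(x))=c_k(x)$ and
\[
|o_k(x,y)-o_k(x',y')|\le\varrho|x-x'|+K|y-y'|.
\]
\item[(c)] The point $\hat x_k$ is a function of the data, and $\mathbb E\exp(|X_k-\hat x_k|^2/K^2)\le2$.
\end{enumerate}
\end{assumption}

Given (b), condition (c) can always be met. After enlarging $K$, it holds for $\hat x_k=z_k$, where
\begin{equation}\label{eq:obs}
z_0=\nu_0,\qquad z_{k+1}=o_k(z_k,y_k).
\end{equation}
Observers are used in a similar way to study filter accuracy in \cite{ss}.

In suitable coordinates, (b) holds for every detectable linear system, stable or not, and for its small Lipschitz perturbations. It also holds for constant-velocity dynamics whose position is measured through a bi-Lipschitz map. Condition (a) does not force the model to be globally close to linear. Take model functions with bounded first and second derivatives, and noise of size $\sigma$. Dividing the states and observations by $\sigma$ gives (a) with $\varepsilon=O(\sigma)$ and leaves the constants in (b) unchanged.

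\begin{theorem}\label{th:gauss}
Let Assumption \ref{as:G} hold. There are $\lambda,\delta_0\in(0,1)$ and $C<\infty$, depending only on $K,\varrho,\mathbf P_0,\mathbf Q,\mathbf R$, with the following property. If $\delta:=\varepsilon+\lambda^l\le\delta_0$, then for all $n$ and $t$ the filter twisted by $\phi_{k,l}$ with multinomial resampling satisfies
\[
\J\le C(t+1)\Big\{\frac{\delta^2}{n}\log^{3+d/2}\frac n\delta+\exp\big(-\delta^{-2/3}/C\big)\Big\}.
\]
With any unbiased resampling scheme, $\J\le C(t+1)\,\delta^2\log^3(1/\delta)$.
\end{theorem}

The proof is in Appendix \ref{ap:gauss}.

\subsection{Comparison with the bootstrap filter}

Let $G_k(x)=\mathbb E[\varphi(Y_k)\mid X_k=x]$, where $\varphi$ takes values in $[0,1]$. With any unbiased resampling, the untwisted bootstrap filter has
\begin{equation}\label{eq:bs}
\J\ \ge\ \sum_k\Es\log\gamma_k^k\ \ge\ 2\sum_k\Es\Var_{\M_k}\av{G_k}_k\ \ge\ \frac2n\sum_k\mathbb E\Var\big(G_k(X_k)\mid X_{k-1}\big).
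\end{equation}
The first inequality is \eqref{eq:pyth} with $l=0$. The second is Pinsker's inequality for the densities $\av{g_k}_k$ and $\eta_k(g_k)$ of $Y_k$. The third follows by conditioning on the ancestors and using Lemma \ref{le:star}(c).

When the last variances are bounded below, the untwisted loss is at least of order $t/n$. Take $l$ of order $\log(1/\varepsilon)$ and $n$ at most polynomial in $1/\varepsilon$. Theorem \ref{th:gauss} then shows that twisting divides the loss by at least $\varepsilon^{-2}$, up to logarithms, at every horizon.

\section{Applications}\label{sec:app}

\subsection{Twisted systematic resampling}\label{sec:sys}

Divide time into $N$ blocks of length $\tau$. The state is a fair sign, redrawn at the start of each block and constant within it. The last observation of a block equals the state with probability $3/4$. All other observations are independent fair signs. The bootstrap filter satisfies Assumption \ref{as:B} with $B=3$ for every $\tau$.

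By \eqref{eq:D}, $D(l)$ is a fixed multiple of $N$ for $l\le\tau-2$ and is zero afterwards. For $l\le\tau-2$, Theorem \ref{th:exchange} gives
\[
\J_{n,l}\asymp N\min\{1,(\tau-1-l)/n\}\qquad\text{(multinomial resampling)}.
\]
Systematic resampling leaves equally weighted particles in place. The second sum in \eqref{eq:info} therefore has $N$ nonzero terms. Each is the information between $n$ independent signs and a noisy copy of one of them chosen at random, which has order $1/n$. Thus
\[
\J_{n,l}\asymp N/n\qquad\text{(systematic resampling)}.
\]
So the twisted systematic resampling of \cite{src} beats every multinomial sampler with the same look-ahead by a factor of order $\min\{n,\tau-1-l\}$. Taking $\tau=2(l+1)$ also shows that the order $1/(l+1)$ in \eqref{eq:up} is attained.

\subsection{Fitting twisting functions}

The law $\Ps$ does not depend on the sampler. By \eqref{eq:sum}, minimizing the loss is therefore the same as maximizing $\sum_k\Es\log\gamma_k$, provided the standard filter has finite loss. This objective is exact at finite $n$ and separates over time. It can be estimated without bias by simulating $\Ps$, and its gradient does not pass through any resampling step.

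Mixtures were suggested in \cite{src} for multimodal likelihoods. If each component is normalized by its integral under $\eta_k$, the objective is concave in the mixture weights. Simulated data are used in \cite{sixo} to fit twisting functions with a different objective.

\subsection{Sampling the states}

Joint PMMH and particle Gibbs samplers based on twisted filters were left open in \cite{src}. By Lemma \ref{le:star}(d), the PMMH extended target is $\Ps(\cdot\mid Y)$ at each $\theta$, for every choice of twisting. Selecting a final line with probability $\overline W{}_t^i$ therefore gives a PMMH sampler for $p(\theta,x_{0:t}\mid y_{0:t})$. For the same reason, a Gibbs sampler on this extended target is unaffected by twisting.

\section{Conclusion}\label{sec:conc}

Fixed-lag twisting is the optimal change of measure at every look-ahead and every number of particles. Its loss is a directed information. For multinomial resampling and bounded ratios, that loss is determined up to constants by the one-particle losses at longer lags.

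The optimality is among changes of measure of a given filter, and it is averaged over the data. It is not a claim about all likelihood estimators or about each data record. We have not found the analogue of Theorem \ref{th:exchange} for systematic resampling, and Section \ref{sec:sys} shows that it must differ. Theorem \ref{th:gauss} does not cover per-particle linearization, or measurement functions with singularities such as those in the experiments of \cite{src}. We do not know whether its logarithmic factors are needed.

\appendices

\section{Proof of Proposition \ref{pr:pmmh}}\label{ap:pmmh}

The first bound is Pinsker's inequality. The second is Jensen's inequality under the probability law $\Lambda\,d\widetilde{\mathbb P}(\cdot\mid Y)$.

The stationary law of PMMH is $p(d\theta\mid Y)\,\Lambda\,d\widetilde{\mathbb P}_\theta(\cdot\mid Y)$, which gives the mean of $\log\Lambda$. Let $\kappa$ be the proposal density. Put $a=p(\theta\mid Y)\kappa(\theta'\mid\theta)$ and $a'=p(\theta'\mid Y)\kappa(\theta\mid\theta')$. The mean acceptance probability is the expectation of $\iint\min(a\Lambda,a'\Lambda')\,d\theta\,d\theta'$, where $\Lambda$ and $\Lambda'$ come from independent runs at $\theta$ and $\theta'$. Now
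\[
\min(a\Lambda,a'\Lambda')\ge\min(a,a')-a(1-\Lambda)_+-a'(1-\Lambda')_+ .
\]
The first term gives the exact acceptance probability. Each of the other two integrates to the prior mean of $\frac12\Et|\Lambda-1|$, which is at most $(\overline\J/2)^{1/2}$. \hfill$\square$

\section{Proofs of Lemma \ref{le:star} and Theorem \ref{th:opt}}\label{ap:opt}

\emph{Lemma \ref{le:star}.} We claim that the marginal of $(Y,\F_k,X)$ is
\begin{equation}\label{eq:marg}
dy\,\Big(\prod_{j\le k}\M_j(d\zeta_j)\Big)Z_k\sum_i\overline W{}_k^i\delta_{\Ln_k^i}(dx_{0:k})\;p(x_{k+1:t},y_{k+1:t}\mid x_k)\,dx_{k+1:t}.
\end{equation}
For $k=t$ this is \eqref{eq:star}. We have $Z_k\overline W{}_k^i=Z_{k-1}w_k(\Ln_k^i)/n$, with $Z_{-1}=1$. By \eqref{eq:unb}, integrating out $\zeta_k$ therefore replaces $\M_kZ_k\sum_i\overline W{}_k^i\delta_{\Ln_k^i}$ by $Z_{k-1}w_k\,d\eta_k$. Since $w_kq_k=f_kg_k$, the result is \eqref{eq:marg} at $k-1$. At $k=0$ the result is the model density. This proves the claim and (a), and shows that the total mass is one.

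Only the last factor of \eqref{eq:marg} involves $(x_{k+1:t},y_{k+1:t})$, which proves (b). Integrating out $x_{k+1:t}$ and $y_{m+1:t}$ gives
\begin{equation}\label{eq:marg2}
dy_{0:m}\,\Big(\prod_{j<k}\M_j(d\zeta_j)\Big)Z_{k-1}\;\M_k(d\zeta_k)\,\frac1n\sum_i\psi_k^m(\Ln_k^i)\,\delta_{\Ln_k^i}(dx_{0:k}).
\end{equation}
Part (c) follows from this and \eqref{eq:unb}.

Finally, $\eta_{k+1}(\psi_{k+1}^t)=\av{\psi_k^t}_k/\av{w_k}_k$, while $\eta_0(\psi_0^t)=p(y_{0:t})$ and $\psi_t^t=w_t$. As in \cite{src}, the product $\prod_k\gamma_k^t$ telescopes to $Z_t/p(y_{0:t})$ for every $y$. This gives the expressions for $\Lambda$ in (d). So $\J$ is the relative entropy of $\Ps$ with respect to $\widetilde{\mathbb P}$ on $(Y,\F_t)$, and \eqref{eq:sum} is its chain rule. \hfill$\square$

\emph{Theorem \ref{th:opt}.} Put $S_k=\gamma_k/\gamma_k^{k+l}$, which is a function of $(\F_k,Y_{0:k+l})$. By Lemma \ref{le:star}(c),
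\begin{equation}\label{eq:mart}
\Es[S_k\mid\F_{k-1},Y_{0:k+l}]=\int\gamma_k\,d\M_k=1 .
\end{equation}
Hence $\Es[-\log S_k]\ge0$, with equality only if $S_k=1$ almost surely. Write $\log(\gamma_k^t/\gamma_k)=\log(\gamma_k^t/\gamma_k^{k+l})-\log S_k$. Each of the two terms is minus the logarithm of a variable with mean one, so it has an integrable negative part. Taking expectations in \eqref{eq:sum} proves (i).

Since $\Lambda_l/\Lambda=\prod_kS_k$, repeated use of \eqref{eq:mart} gives $\Es[\Lambda_l/\Lambda]=1$. The tail bound is Markov's inequality. By H\"older's inequality,
\[
\Et\sqrt\Lambda=\Es\Lambda^{-1/2}\le\big(\Es\Lambda_l^{-1/2}\big)^{1/2}\big(\Es[\Lambda_l/\Lambda]\big)^{1/4}\big(\Es\Lambda^{-1}\big)^{1/4}=\big(\Et_l\sqrt{\Lambda_l}\big)^{1/2}.
\]
This proves (ii).

For (iii), Lemma \ref{le:star}(d) is unchanged, and $\zeta_k$ still has law $\av{\bar\psi_k^t}_k\,d\M_k$ given $(\F_{k-1},Y)$. Neither $\M_k$ nor the map from $\F_k$ to the lines depends on observations after time $k$. Averaging over $Y_{k+l+1:t}$ therefore shows that, given $(\F_{k-1},Y_{0:k+l})$, the law of $\zeta_k$ is $\av{\psi_k}_k\,d\M_k$, with $\psi_k$ as in \eqref{eq:mis}. Also $\eta_k(\psi_k)=1$. Thus \eqref{eq:mart} holds with $\av{\psi_k}_k$ in place of $\gamma_k^{k+l}$, and the rest of the proof is the same. \hfill$\square$

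\section{Proof of Theorem \ref{th:info}}\label{ap:info}

The first formula in \eqref{eq:info} follows from \eqref{eq:sum} and Lemma \ref{le:star}(c), used with $m=t$ and $m=k+l$.

For the second, apply the chain rule for relative entropy in the order $Y_{0:l},\zeta_0,Y_{l+1},\zeta_1,\dots$. By Lemma \ref{le:star}(c), each $\zeta_k$ has the same conditional law under $\Ps$ as under the fixed-lag filter. Under that filter, the conditional law of $Y_{k+l+1}$ is $p(\cdot\mid Y_{0:k+l})$. By Lemma \ref{le:star}(a), its contribution is $I(\F_k;Y_{k+l+1}\mid Y_{0:k+l})$.

By Lemma \ref{le:star}(b), data processing and the Markov property, this contribution is at most $I(X_k;Y_{k+l+1}\mid Y_{0:k+l})$. When $n=1$ there is equality, since $\F_k$ then consists of $X_{0:k}$ and independent uniforms. So $\J_{n,l}\le\J_{1,l}=D(l)$. The first formula with $n=1$ also gives
\begin{equation}\label{eq:D2}
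D(l)=\sum_{k<t-l}d_k^{\,k+l},\qquad d_k^{\,m}:=I(X_k;Y_{m+1:t}\mid X_{0:k-1},Y_{0:m}).
\end{equation}
The function $D$ is nonincreasing by Theorem \ref{th:opt}. The chain rule gives $\sum_{s\ge0}D(s)=\sum_kI(X_k;Y_{k+1:t}\mid Y_{0:k})$. This proves \eqref{eq:up}.

Now let resampling be multinomial. Fix $m\le k<t-l$ and put $j=k-m$. Given any $\mathcal G$ that includes $(\F_j,Y_{0:j})$, the state $X_j$ takes one of the values $\xi_j^1,\dots,\xi_j^n$. Define
\[
H(\mathcal G)=\Es\Big[1-\sum_x\Ps(X_j=x\mid\mathcal G)^2\Big].
\]
By concavity, $H$ cannot increase when $\mathcal G$ is enlarged.

Let $i>j$. Take \eqref{eq:marg2} with both time indices equal to $i$, and integrate out $x_i$, $\xi_i$ and $y_i$. Given $(\F_{i-1},Y_{0:i-1})$, we find that $U_{i-1}$ is uniform. Given $U_{i-1}$ as well, $X_{0:i-1}$ is uniform among the $n$ resampled lines. These lines are independent draws from the previous conditional law of $X_{0:i-1}$. Hence
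\[
H(\F_i,Y_{0:i})\le H(\F_{i-1},U_{i-1},Y_{0:i-1})=(1-1/n)\,H(\F_{i-1},Y_{0:i-1}),
\]
and so $H(\F_k,Y_{0:k+l})\le e^{-m/n}$.

Given $(\F_k,Y_{0:k+l})$, the most likely value of $X_j$ is therefore wrong with probability $u\le e^{-m/n}$. By Fano's inequality, the conditional entropy of $X_j$ is at most $u\log(en/u)$, which increases in $u$ on $[0,1]$. It follows that
\[
I(X_{k-m};Y_{k+l+1}\mid Y_{0:k+l})\le I(\F_k;Y_{k+l+1}\mid Y_{0:k+l})+(1+\log n+m/n)e^{-m/n}.
\]
Summing over $k$ gives \eqref{eq:low}. \hfill$\square$

\section{Proofs of Theorem \ref{th:exchange} and Corollary \ref{cor:var}}\label{ap:exchange}

Let $u$ and $v$ be probability densities with respect to a probability law $\mu$, with values in $[1/B,B]$. Taylor's theorem for $z\log z$ gives
\begin{equation}\label{eq:quad}
\frac1{2B}\int(u-v)^2d\mu\le\int u\log\frac uv\,d\mu\le\frac B2\int(u-v)^2d\mu .
\end{equation}

\emph{Theorem \ref{th:exchange}.} Fix $m<t$ and write $Y'=Y_{m+1:t}$. For $0\le k\le m$ define
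\begin{align*}
a_k&=I(X_{0:k};Y'\mid\F_{k-1},Y_{0:m}),\\
e_k&=I(\zeta_k;Y'\mid\F_{k-1},Y_{0:m}),\\
b_k&=I(X_{0:k};Y'\mid\F_k,Y_{0:m}),
\end{align*}
and put $b_{-1}=0$. Here $a_k$ is the information about $Y'$ still hidden in the path before step $k$. The step reveals $e_k$ of it and leaves $b_k$. Precisely,
\begin{equation}\label{eq:cons}
a_k=b_{k-1}+d_k^{\,m},\qquad a_k=e_k+b_k .
\end{equation}
For the first identity, split $X_{0:k}$ into $X_{0:k-1}$ and $X_k$. Lemma \ref{le:star}(b) at time $k-1$ removes $\F_{k-1}$ from the second term. For the second identity, expand $I(X_{0:k},\zeta_k;Y'\mid\F_{k-1},Y_{0:m})$ in both orders. Lemma \ref{le:star}(b) at time $k$ shows that $\zeta_k$ adds nothing once $X_{0:k}$ is known.

We next show that each step reveals a fraction of order $1/n$. Put $u=\bar\psi_k^t$ and $v=\bar\psi_k^m$. By Lemma \ref{le:star}(c),
\[
a_k=\Es\int u\log\frac uv\,d\eta_k,\qquad e_k=\Es\int\av u_k\log\frac{\av u_k}{\av v_k}\,d\M_k .
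\]
All four densities lie in $[1/B,B]$, so the quantities in \eqref{eq:cons} are finite. Under $\M_k$ the lines are independent with law $\eta_k$, and $\eta_k(u-v)=0$. Therefore
\begin{equation}\label{eq:iid}
\int\av{u-v}_k^2\,d\M_k=\frac1n\int(u-v)^2d\eta_k .
\end{equation}
By \eqref{eq:quad} and $e_k\le a_k$, we can write $e_k=\epsilon_ka_k$, where
\[
\epsilon_-:=\frac1{B^2n}\ \le\ \epsilon_k\ \le\ \epsilon_+:=\min\Big\{1,\frac{B^2}n\Big\}.
\]

Now \eqref{eq:cons} reads $a_k=d_k^{\,m}+(1-\epsilon_{k-1})a_{k-1}$, with $a_0=d_0^{\,m}$. Solving it gives
\[
\epsilon_-\sum_{s=0}^k(1-\epsilon_+)^sd_{k-s}^{\,m}\ \le\ e_k\ \le\ \epsilon_+\sum_{s=0}^k(1-\epsilon_-)^sd_{k-s}^{\,m}.
\]
Take $m=k+l$ and sum over $k<t-l$. By \eqref{eq:info}, the middle terms sum to $\J_{n,l}$. By \eqref{eq:D2}, $\sum_{s\le k<t-l}d_{k-s}^{\,k+l}=D(l+s)$. With $\Psi(\epsilon)=\sum_{s\ge0}\epsilon(1-\epsilon)^sD(l+s)$, we obtain
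\[
\frac{\epsilon_-}{\epsilon_+}\Psi(\epsilon_+)\le\J_{n,l}\le\frac{\epsilon_+}{\epsilon_-}\Psi(\epsilon_-).
\]
Since $D$ is nonincreasing, $\Psi$ is nondecreasing. The theorem follows from $\epsilon_-\le1/n\le\epsilon_+$, $\epsilon_+/\epsilon_-\le B^4$ and $\Psi(1/n)=\overline D_n(l)$. \hfill$\square$

\emph{Corollary \ref{cor:var}.} Here $\psi_k^m=p(y_{k:m}\mid x_k)$, and Assumption \ref{as:B} holds with $B=\beta^2$. All implied constants depend only on $\beta$. Keep $u$ and $v$ as above, with $m=k+l$, and regard $\eta_k$ as a law for $x_k$.

Let $\mu=f_k(\cdot\mid x^\circ)$ for some fixed $x^\circ$. Let $\varphi$ be $\psi_k^t/\psi_k^m$, scaled so that $\mu(\varphi)=1$, and put $V_k=\Var_\mu\varphi$. This depends only on the data. The laws $f_k(\cdot\mid x)$, $\eta_k$ and $v\,d\eta_k$ all lie between constant multiples of $\mu$, so their variances are comparable. Since $u-v=v\,(\varphi-\eta_k(v\varphi))/\eta_k(v\varphi)$, we get, for every $x$,
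\[
\Var_{f_k(\cdot\mid x)}(u-v)\asymp\int(u-v)^2d\eta_k\asymp V_k .
\]
Taking $n=1$ in \eqref{eq:sum} and using \eqref{eq:quad} gives $D(l)\asymp\sum_k\mathbb EV_k$.

For any resampling scheme, the particles are independent given their ancestors. Hence $\int\av{u-v}_k^2d\M_k\ge V_k/(Cn)$, and \eqref{eq:quad} gives $\J_{n,l}\ge D(l)/(Cn)$. Part (ii) follows from $\mathcal V\ge\J\ge\J_{n,l}$.

For multinomial resampling, \eqref{eq:iid} gives
\[
\Es[\gamma_k^t/\gamma_k^m\mid\F_{k-1},Y]=1+\int\frac{\av{u-v}_k^2}{\av v_k}\,d\M_k\le1+\frac{CV_k}n .
\]
So $\Et_l[\Lambda_l^2\mid Y]=\Es[\Lambda_l\mid Y]\le\exp(C\sum_kV_k/n)$, which proves (i). \hfill$\square$

\section{Proof of Proposition \ref{pr:approx}}\label{ap:approx}

Write $\Delta=\Delta_k$, $\mathcal H=(\F_{k-1},Y)$ and $\mathcal H'=(\F_k,Y)$. By Lemma \ref{le:star}(c),
\[
\gamma_k^t/\gamma_k=a/a',\qquad a=\Es[e^\Delta\mid\mathcal H],\quad a'=\Es[e^\Delta\mid\mathcal H'].
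\]
Let $\Delta_b$ be $\Delta$ clipped to $[-b,b]$, and define $a_b,a_b'\in[1/e,e]$ from it in the same way. We bound the three terms of
\[
\log(a/a')=\log(a/a_b)+\log(a_b'/a')+\log(a_b/a_b').
\]

First, $a\le a_b+\Es[e^\Delta\mathbf 1\{\Delta>b\}\mid\mathcal H]$. Jensen's inequality given $Y$ yields $\Es\log(a/a_b)\le\Es\log(1+eT)$.

Second, apply Jensen's inequality under the conditional law given $\mathcal H'$, reweighted by $e^{\Delta_b}/a_b'\le e^2$. This yields $\log(a_b'/a')\le e^2\,\Es[(-\Delta-b)_+\mid\mathcal H']$.

Third, $\Es[a_b'/a_b]=1$ and $\log z\le z-1$, so
\[
\Es\log\frac{a_b}{a_b'}\le\Es\Big[\frac{a_b}{a_b'}+\frac{a_b'}{a_b}-2\Big]\le e^2\,\Es(a_b-a_b')^2 .
\]
Since $|a_b-a_b'|\le3b$, this proves the claim for general resampling.

For multinomial resampling, condition on $\mathcal H$. Put $u=\bar\psi_k^t$ and $v=u\,(e^{\Delta_b}-a_b)/(3b)$, viewed as functions of the path. Then $|v|\le u$, $\eta_k(v)=0$ and
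\[
\Es[(a_b-a_b')^2\mid\mathcal H]=9b^2\int\frac{\av v_k^2}{\av u_k}\,d\M_k .
\]
Let $\Phi(z)=\min(z^2,|z|)$. Considering the cases $\av u_k\ge1/2$ and $\av u_k<1/2$ shows that
\[
\av v_k^2/\av u_k\le2\Phi(\av v_k)+2\Phi(\av u_k-1).
\]
For any $\varphi$ with $|\varphi|\le u$, split $\varphi$ according to whether $u\le n$. The inequality $\Phi(z+z')\le2z^2+2|z'|$ and independence of the lines give
\[
\int\Phi\big(\av\varphi_k-\eta_k(\varphi)\big)d\M_k\le\frac2n\eta_k(u^2\mathbf 1\{u\le n\})+4\eta_k(u\mathbf 1\{u>n\})\le4\eta_k\big(u\min\{1,u/n\}\big).
\]
By Lemma \ref{le:star}(c), the right side has mean $4\chi_k$. Taking $\varphi=v$ and $\varphi=u$ gives $\Es(a_b-a_b')^2\le144\,b^2\chi_k$. \hfill$\square$

\section{Proof of Theorem \ref{th:gauss}}\label{ap:gauss}

Fix $k$, and put $m=\min(k+l,t)$ and $\phi=\phi_{k,l}$. We bound the three terms in Proposition \ref{pr:approx}. Constants $C$ may change from line to line and depend only on the quantities listed in the theorem.

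\emph{Step 1: the bound on $\chi_k$.} The observer \eqref{eq:obs} satisfies
\[
|X_{j+1}-z_{j+1}|\le\varrho|X_j-z_j|+K|\upsilon_j|+|\omega_j|.
\]
So $|X_k-z_k|$ is sub-Gaussian, uniformly in $k$.

Condition on $\mathcal G=(\F_{k-1},Y_{0:k-1})$, which determines $z_k$ and $\eta_k$. By \eqref{eq:marg}, $X_k$ has law $\eta_k$, and $Y_{k:t}$ given $X_k=x$ has density $p_y(x):=p(y_{k:t}\mid x)$. Let $S$ have diameter at most one and $\eta_k(S)>0$, and let $\eta_S$ be $\eta_k$ conditioned on $S$. Then
\[
\Es[\bar\psi_k^t\mathbf 1_S(X_k)\mid\mathcal G]
=\int\frac{\eta_k(\mathbf 1_Sp_y^2)}{\eta_k(p_y)}dy
\le\int\frac{\eta_S(p_y^2)}{\eta_S(p_y)}dy
\le\sup_{x,x'\in S}\int\frac{p_y(x)^2}{p_y(x')}dy\le C .
\]
The second inequality is Jensen's. For the last, data processing bounds the integral by the corresponding one for the Gaussian law of $(Y_k,X_{k+1})$ given $X_k$, whose mean is Lipschitz. A related localization is used for smoothed empirical measures in \cite{ggnp}.

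The ball of radius $C\sqrt{\log2n}$ about $z_k$ contains $X_k$ with probability at least $1-1/n$. It is covered by $C(\log2n)^{d/2}$ sets of diameter one. Therefore
\begin{equation}\label{eq:chi}
\chi_k\le C(\log2n)^{d/2}/n .
\end{equation}

\emph{Step 2: a decaying shift of the path.} We use a discrete Cameron--Martin shift. For $\mathbf x=x_{k:m}$, let $F(\mathbf x)$ be the vector with blocks
\[
F_j(\mathbf x)=\big(\mathbf R^{-1/2}(h_j(x_j)-y_j),\ \mathbf Q^{-1/2}(c_j(x_j)-x_{j+1})\big),\qquad k\le j\le m,
\]
omitting the second component when $j=m$. Let $\bar F$ be its version for the linearized model, so that $\phi(x_k)\propto\int e^{-|\bar F(\mathbf x)|^2/2}dx_{k+1:m}$. With $\mathbf C_j=\nabla c_j(\hat x_j)$ and $\mathbf H_j=\nabla h_j(\hat x_j)$, we have $\bar F(\mathbf x+\mathbf v)=\bar F(\mathbf x)+\mathbf A\mathbf v$, where
\[
(\mathbf A\mathbf v)_j=\big(\mathbf R^{-1/2}\mathbf H_jv_j,\ \mathbf Q^{-1/2}(\mathbf C_jv_j-v_{j+1})\big).
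\]

Given $v\in\mathbb R^d$, let $\mathbf v$ minimize $|\mathbf A\mathbf v|^2$ subject to $v_k=v$. It is linear in $v$, and $\mathbf A\mathbf v$ is orthogonal to $\mathbf A\mathbf u$ whenever $u_k=0$. So $|\bar F(\mathbf x+\mathbf v)|^2-|\bar F(\mathbf x)|^2$ depends on $\mathbf x$ only through $x_k$. Integrating over $x_{k+1:m}$ gives, for every $\mathbf x$,
\begin{equation}\label{eq:shift}
\log\frac{\phi(x_k)}{\phi(x_k+v)}=\tfrac12|\bar F(\mathbf x+\mathbf v)|^2-\tfrac12|\bar F(\mathbf x)|^2 .
\end{equation}

Assumption \ref{as:G}(b) implies $|\mathbf C_ju|\le\varrho|u|+K|\mathbf H_ju|$ for all $u$. Hence $|v_{j+1}|\le\varrho|v_j|+C|(\mathbf A\mathbf v)_j|$. For $k\le s\le m$, this gives the first inequality in
\[
\tau_s:=\sum_{j=s}^m|v_j|^2\le C|v_s|^2+C\sum_{j=s}^m|(\mathbf A\mathbf v)_j|^2\le C_0|v_s|^2=C_0(\tau_s-\tau_{s+1}).
\]
The second follows from minimality, by comparison with the path in which $v_{s+1:m}$ is replaced by zero. We may take $C_0>1$. With $\lambda^2=1-1/C_0$, we get $\tau_{s+1}\le\lambda^2\tau_s$ and
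\begin{equation}\label{eq:decay}
|v_j|\le C\lambda^{j-k}|v| .
\end{equation}

\emph{Step 3: the error of the twisting function.} Scale $\phi$ so that $\Delta(x):=\log\{\phi(x)/p(Y_{k:t}\mid x)\}$ vanishes at $z_k$. Then $\Delta_k=\Delta(X_k)$.

In the integral that defines $p(y_{k:t}\mid x_k+v)$, shift $x_{k+1:m}$ by $v_{k+1:m}$. Combining this with \eqref{eq:shift} gives, for all $v$,
\begin{equation}\label{eq:Xi}
\Delta(X_k)-\Delta(X_k+v)=\log\Es[e^{\Xi}\mid X_k,Y],\qquad
\Xi=E(X_{k:m})-E(X_{k:m}+\mathbf v)-\Theta .
\end{equation}
Here $E=\frac12|F|^2-\frac12|\bar F|^2$. The boundary term $\Theta$ is zero if $m=t$, and otherwise
\[
\Theta=\tfrac12\big|\mathbf Q^{-1/2}(c_m(X_m+v_m)-X_{m+1})\big|^2-\tfrac12\big|\mathbf Q^{-1/2}\omega_m\big|^2 .
\]

Put $\sigma_j=1+|\omega_j|+|\upsilon_j|+|X_j-\hat x_j|$, with $\omega_t=0$, and
\[
N^2=|X_k-z_k|^2+\sigma_m^2+\sum_{j=k}^m\lambda^{j-k}\sigma_j^2 .
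\]
By convexity, there is a constant $\alpha>0$ with $\Es e^{\alpha N^2}\le2$.

Consider the segment $X_{k:m}+s\mathbf v$, $0\le s\le1$, and let a dot denote $d/ds$. Assumption \ref{as:G}(a) and \eqref{eq:decay} give
\begin{align*}
|F_j|&\le C(\sigma_j+|v|), & |\dot F_j-\dot{\bar F}_j|&\le C\varepsilon(\sigma_j+|v|)\lambda^{j-k}|v|,\\
|\dot{\bar F}_j|&\le C\lambda^{j-k}|v|, & |F_j-\bar F_j|&\le C\varepsilon(\sigma_j+|v|)^2 .
\end{align*}
We have $\dot E=F\cdot(\dot F-\dot{\bar F})+(F-\bar F)\cdot\dot{\bar F}$ and $|\Theta|\le C\lambda^l|v|(\sigma_m+|v|)$. Hence
\begin{equation}\label{eq:Xib}
|\Xi|\le C\delta|v|(N^2+|v|^2).
\end{equation}

Define $M\ge0$ by $e^{\alpha M^2}=\Es[e^{\alpha N^2}\mid X_k,Y]$. Then $M\ge|X_k-z_k|$ and $\Ps(M>\rho)\le2e^{-\alpha\rho^2}$. If $C\delta|v|\le\alpha$, Jensen's inequality in \eqref{eq:Xi} gives
\[
|\Delta(X_k)-\Delta(X_k+v)|\le C\delta|v|(M^2+|v|^2).
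\]
Let $\rho\ge1$ and $b=C_1\delta\rho^3\le1$, with $C_1$ a sufficiently large constant. Apply the last bound at the points $x$ and $z_k$. We conclude that
\begin{equation}\label{eq:ball}
M\le\rho\ \text{ and }\ |x-z_k|\le\rho\quad\Longrightarrow\quad|\Delta(x)|\le b .
\end{equation}

\emph{Step 4: the tails.} Take $v=z_k-X_k$ in \eqref{eq:Xi}. Jensen's inequality and \eqref{eq:Xib} give $-\Delta_k\le C\,\Es[N^3\mid X_k,Y]$. By \eqref{eq:ball}, $(-\Delta_k-b)_+$ vanishes when $M\le\rho$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:neg}
\Es(-\Delta_k-b)_+\le Ce^{-\alpha\rho^2/2}.
\end{equation}

Next, differentiate \eqref{eq:shift} at $v=0$, with $\mathbf x=(z_k,X_{k+1:m})$. The Jacobians are bounded, so $|\bar F_j(X_{k:m})|\le C\sigma_j$. Together with \eqref{eq:decay}, this gives $|\nabla\log\phi(z_k)|\le CN$. Since $\phi$ is log-concave,
\[
\phi(x)/\phi(z_k)\le\exp(CN|x-z_k|)\le\exp\big(C_2N^2+\alpha|x-z_k|^2/2\big).
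\]
Let $\pi$ be the law of $X_k$ given $Y_{0:k-1}$. By Bayes' formula and \eqref{eq:ball},
\[
T=T_1\int\frac{\phi(x)}{\phi(z_k)}\mathbf 1\{\Delta(x)>b\}\,\pi(dx)\le T_1\,e^{C_2N^2}\,T_2,
\]
where
\[
T_1=\frac{p(Y_{k:t}\mid X_k=z_k)}{p(Y_{k:t}\mid Y_{0:k-1})},\qquad
T_2=\int\big(\mathbf 1\{M>\rho\}+\mathbf 1\{|x-z_k|>\rho\}\big)e^{\alpha|x-z_k|^2/2}\,\pi(dx).
\]
Since $z_k$ is a function of $Y_{0:k-1}$, we have $\Es T_1=1$ and $\Es\int e^{\alpha|x-z_k|^2}\pi(dx)\le2$. Cauchy--Schwarz gives $\Es T_2\le4e^{-\alpha\rho^2/2}$.

Choose $s\in(0,1/3]$ with $3sC_2\le\alpha$. Using $\log(1+z)\le z^s/s$, followed by H\"older's inequality with three equal exponents, we obtain
\begin{equation}\label{eq:pos}
\Es\log(1+eT)\le C(\Es T_1)^s\big(\Es e^{\alpha N^2}\big)^{1/3}(\Es T_2)^s\le Ce^{-s\alpha\rho^2/2}.
\end{equation}

\emph{Step 5: conclusion.} Put $\alpha'=s\alpha/2$. Proposition \ref{pr:approx}, \eqref{eq:neg} and \eqref{eq:pos} give
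\[
\Es\log(\gamma_k^t/\gamma_k)\le C\delta^2\rho^6\chi_k+Ce^{-\alpha'\rho^2}.
\]
Choose
\[
\rho^2=\min\big\{\log(n/\delta^2)/\alpha',\ (C_1\delta)^{-2/3}\big\},
\]
which is at least one if $\delta_0$ is small. Insert \eqref{eq:chi} and sum over $k$ using \eqref{eq:sum}. This proves the first bound. For general resampling, replace $\chi_k$ by $1$ and use the value of $\rho$ for $n=1$. \hfill$\square$

\end{document}
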